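# Robust Density Estimation from Batches: One Convex Program Suffices

Claude

*Autonomous unpublished manuscript*

## Abstract

Data often arrive in batches from sources that cannot all be trusted. Jain and Orlitsky (2021) proved that even then, every real distribution can be learned in $\mathcal A_k$ distance in polynomial time, to nearly optimal accuracy, from essentially as few samples as genuine data require. This settled the sample complexity of robustly and efficiently learning piecewise-polynomial distributions, up to logarithmic factors. We give a short proof of their theorem. The estimator solves one convex program over pairs of batches and thresholds the solution. The proof needs no filtering, data-dependent partitions, or Grothendieck inequality, and it removes the theorem's restriction on the batch size.

## 1. Overview

### 1.1. Robust learning from batches

An adversary who controls a $\beta$ fraction of the samples can shift the apparent probability of an event by about $\beta$ without being noticed. If the samples come in batches, say one per sensor or user, and only a $\beta$ fraction of the batches can be touched, large shifts become conspicuous.

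Qiao & Valiant (2017) formalized this setting. We use the following version. First, $m$ batches of $n$ samples each are drawn independently from an unknown distribution $p$. An adversary then inspects them, replaces at most $\beta m$ batches, and may reorder the result. This covers an adversary who adds batches to the genuine ones, since the added batches can be viewed as replacing unseen genuine batches. Batches with more than $n$ samples can be truncated.

Qiao and Valiant showed that total variation (TV) error $\Omega(\beta/\sqrt n)$ is unavoidable. Over finite domains, Jain & Orlitsky (2019) achieved error $\mathcal O(\Delta)$ in polynomial time, where
$$\Delta:=\beta\sqrt{\ln(1/\beta)/n}.$$
Their sample size is proportional to the domain size.

### 1.2. Large and continuous domains

For larger domains one uses a weaker distance. Let $\mathcal A_k$ consist of the unions of at most $k$ real intervals, and let
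$$\|q-q'\|_{\mathcal A_k}:=\sup_{S\in\mathcal A_k}|q(S)-q'(S)|.$$
Even with genuine data, error $\Delta$ in this distance requires $\Omega(k/\Delta^2)$ samples. The first polynomial-time robust estimators used $\tilde{\mathcal O}((k\log \ell)^2/\Delta^2)$ samples over a domain of size $\ell$ (Chen *et al.*, 2020), or $\tilde{\mathcal O}(k/\Delta^3)$ samples over the reals (Jain & Orlitsky, 2020). The main theorem of (Jain & Orlitsky, 2021) reduced this to $\tilde{\mathcal O}(k/\Delta^2)$.

Theirs is the only proof of the theorem that we know. It partitions the line at $\log(1/\Delta)$ data-dependent scales, reduces each scale to learning $2k$-element subsets, and runs a randomized filter guided by a separate semidefinite relaxation at each scale. The filter's analysis requires concentration for every matrix in every relaxation, over all very large and all very small sub-collections of genuine batches. This is obtained from Grothendieck's inequality and a further delicate argument, as a direct covering bound loses a factor $1/\Delta$.

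### 1.3. Overview of the new proof

Three observations replace these steps.

1. **Pairs make outlier removal convex.** A variance is an average of squared pairwise differences, and this form involves no unknown center. If $u_b$ is the extent to which batch $b$ is discarded, weighting the pair $(a,b)$ by $(1-u_a-u_b)_+$ makes the variance convex in $u$. We can therefore minimize it directly.

2. **Tail bounds are needed only for actual sets.** Without a filter, the relaxation of $\mathcal A_k$ need only satisfy one second-moment estimate, for the whole genuine collection. That estimate follows from ordinary covariance estimation. Tails matter only for sets in $\mathcal A_k$, where the VC inequality controls them.

3. **Constant probability suffices.** With probability $1-\delta$, genuine data are within $\beta m$ batch changes of any fixed event of probability $1/2$. We charge these changes to the adversary.

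### 1.4. Other related works

Comparing the variance across batches with the variance predicted by their mean is the idea of (Jain & Orlitsky, 2019). Dyadic representations of $\mathcal A_k$ appear in (Chen *et al.*, 2019; 2020) and (Jain & Orlitsky, 2021). Ours is the classical Rademacher–Menshov decomposition, and it enters only the analysis.

The closest filter-free estimator is that of Kamath *et al.* (2026), a degree-6 sum-of-squares program for unstructured finite distributions. Like us, they show that genuine data satisfy a relaxed variance constraint and then bound the error one set at a time. They use Grothendieck's inequality, and their sample size is linear in the domain size.

Convex programs over sample weights were used for robust mean estimation in (Diakonikolas *et al.*, 2016; Cheng *et al.*, 2018; Liu *et al.*, 2020), and differences of pairs were used for filtering in (Diakonikolas *et al.*, 2022). Our pair weight is the standard convex envelope of $(1-u_a)(1-u_b)$ (McCormick, 1976), and our rounding is the one familiar from vertex cover. The third observation is the blowing-up lemma, which Cherapanamjeri & Lee (2024) applied to robust estimators in the same way.

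### 1.5. Organization of the paper

Section 2 states the results and the standard tools. Section 3 describes the algorithm. Section 4 shows that it is accurate whenever the genuine batches have three properties, and Section 5 establishes these properties.

## 2. Main results, applications, and tools

### 2.1. Density estimation in $\mathcal A_k$ distance

**Theorem 1.** *There is an absolute constant $C$ such that the following holds for all $k,n\ge1$, $0<\beta\le 1/16$, $0<\delta<1$, and every distribution $p$ over $\mathbb R$. If*
$$m\ \ge\ C\cdot\frac{k\ln^4(2mn)+\ln(1/\delta)}{\beta^2},\tag{1}$$
*then the algorithm of Section 3 runs in time $\mathrm{poly}(m,n)$, and with probability at least $1-\delta$ its output satisfies*
$$\|\hat p-p\|_{\mathcal A_k}\le\mathcal O(\Delta).$$

Let $\kappa=k+\ln(1/\delta)$. Condition (1) is met with $m=\mathcal O(\kappa\beta^{-2}\ln^4(\kappa n/\beta))$. Since $n/\beta\le\Delta^{-2}$, the total number of samples is
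$$mn=\mathcal O\Big(\frac{\kappa}{\Delta^2}\ln^5\frac{\kappa}{\Delta}\Big)=\tilde{\mathcal O}\Big(\frac{k+\log(1/\delta)}{\Delta^2}\Big).$$
This is Theorem 1 of (Jain & Orlitsky, 2021), without its assumption that $n$ exceed a power of $\log(1/\beta)$. We have not optimized the constants or the logarithms.

From here on we assume (1) with $C$ sufficiently large. Constants hidden by $\mathcal O(\cdot)$ in the proofs are absolute and do not depend on $C$.

### 2.2. Density estimation in TV distance

Let $\mathrm{opt}_{t,d}(p)$ be the TV distance from $p$ to the class of $t$-piecewise degree-$d$ distributions. Given an empirical distribution $p'$ and $\epsilon>0$, the algorithm of (Acharya *et al.*, 2017) finds in polynomial time a distribution $p''$ with
$$\|p''-p\|_{TV}\le\alpha\cdot\mathrm{opt}_{t,d}(p)+\mathcal O\big(\|p'-p\|_{\mathcal A_{t(d+1)}}\big)+\epsilon,$$
where $\alpha$ is a constant, roughly 3. Following Jain and Orlitsky, we apply it to $p'=\hat p$ with $k=t(d+1)$ and $\epsilon=\Delta$.

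**Corollary 2.** *For $\beta\le1/16$, a polynomial-time algorithm using $\tilde{\mathcal O}\big((t(d+1)+\log(1/\delta))/\Delta^2\big)$ samples achieves TV error $\alpha\cdot\mathrm{opt}_{t,d}(p)+\mathcal O(\Delta)$ with probability at least $1-\delta$.*

Their reductions for interval-based classification and heavy hitters also apply unchanged.

### 2.3. Standard tools

The proof of Theorem 1 uses four general results. Norms are Euclidean for vectors and spectral for matrices, and $\|\cdot\|_F$ is the Frobenius norm.

**Bounded differences** (McDiarmid, 1989). Let $h$ be a function of $s$ independent variables that changes by at most $c$ when any one of them is changed. For $t\ge0$, each of $\Pr(h\ge\mathbb Eh+t)$ and $\Pr(h\le\mathbb Eh-t)$ is at most $e^{-2t^2/(sc^2)}$.

**VC inequality** (see Devroye & Lugosi, 2001). There is an absolute constant $C_1$ such that for every $\tau>0$, with probability at least $1-e^{-\tau}$, the empirical distribution of $s$ independent samples from $p$ is within $\mathcal A_k$ distance $C_1\sqrt{(k+\tau)/s}$ of $p$.

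**Rudelson's inequality** (Rudelson, 1999). For fixed vectors $y_1,\dots,y_m$, $m\ge2$, and independent uniform signs $\varepsilon_b$,
$$\mathbb E\Big\|\sum_b\varepsilon_by_by_b^\intercal\Big\|\le\mathcal O(\sqrt{\ln m})\cdot\max_b\|y_b\|\cdot\Big\|\sum_by_by_b^\intercal\Big\|^{1/2}.$$

**Ellipsoid method** (Grötschel *et al.*, 1988, Section 4.3). Suppose a convex body is given by a polynomial-time membership test, an inscribed ball, and an enclosing ball. A convex function with a known Lipschitz bound that can be evaluated to any accuracy in polynomial time can also be minimized over the body to any additive accuracy in polynomial time.

## 3. A convex program for $\mathcal A_k$ distance

### 3.1. Notation

Index a collection $B$ of batches by $[m]$. Let $\bar\mu_b$ be the empirical distribution of batch $b$. For nonempty $T\subseteq[m]$ let $\bar p_T:=\frac1{|T|}\sum_{b\in T}\bar\mu_b$, and let $\bar p:=\bar p_{[m]}$. Write $q(f)$ for the mean of a function $f$ under a distribution $q$, and $x_+$ for $\max(x,0)$.

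A *test* is a function $f$ from $\mathbb R$ to the unit sphere of some Euclidean space such that for every finite sequence $x_1\le x_2\le\cdots$,
$$\sum_j\|f(x_{j+1})-f(x_j)\|^2\le8k.\tag{2}$$
Let $\mathcal F_k$ be the collection of all tests. It relaxes $\mathcal A_k$: for $S\in\mathcal A_k$, the function $f_S:=2\cdot\mathbf 1_S-1$ changes sign at most $2k$ times, and is therefore a test.

For $u\in\mathbb R^m$, define the *excess variance*
$$\Psi_B(u,f):=\frac{n}{2m^2}\sum_{a,b\in[m]}(1-u_a-u_b)_+\,\|\bar\mu_a(f)-\bar\mu_b(f)\|^2-\big(1-\|\bar p(f)\|^2\big).$$
At $u=0$, the first term is $n$ times the empirical variance of the batch means. The second is the empirical variance of $f$ over individual samples. For genuine data the two should nearly agree.

### 3.2. The algorithm

Let $\mathcal U:=\{u\in[0,1]^m:\sum_bu_b\le2\beta m\}$.

> 1. Find $u\in\mathcal U$ that minimizes $\max_{f\in\mathcal F_k}\Psi_B(u,f)$ to within an additive $\beta$.
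> 2. Keep the batches $K:=\{b:u_b\le1/3\}$ and output $\hat p:=\bar p_K$.

**Lemma 3.** *The algorithm can be implemented in time $\mathrm{poly}(m,n)$.*

*Proof.* Let $x_1<\dots<x_s$ be the distinct observed values. The case $s=1$ is trivial. The excess variance depends on $f$ only through the Gram matrix $M_{ij}=\langle f(x_i),f(x_j)\rangle$, and is affine in $M$. The Gram matrices of tests are exactly those satisfying
$$M\succeq0,\qquad M_{ii}=1,\qquad\sum_j(1-M_{i_ji_{j+1}})\le4k\ \text{ for all }i_1<i_2<\cdots.$$
Indeed, any such $M$ factors into unit vectors, which extend to a step function satisfying (2).

The last family of constraints is checked by one longest-path computation in an acyclic graph. In the off-diagonal coordinates, this convex set is bounded entrywise by 1, and it contains every point whose entries are within $1/s^2$ of $1-1/s$. Hence the ellipsoid method evaluates $\max_f\Psi_B(u,f)$ in polynomial time.

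This maximum is convex and $\mathrm{poly}(m,n)$-Lipschitz in $u$, because each $\Psi_B(\cdot,f)$ is. The set $\mathcal U$ contains the ball of radius $\beta$ around $(\beta,\dots,\beta)$, and $k,1/\beta\le m$. So the ellipsoid method also performs Step 1. ∎

## 4. Accuracy of the algorithm

Let $\lambda:=\ln(1/\beta)$ and $C_0:=300C_1^2$. Given a collection $B$ and a set $S\in\mathcal A_k$, define the normalized deviations
$$z_b:=\sqrt n\,\big(\bar\mu_b(f_S)-p(f_S)\big)=2\sqrt n\,\big(\bar\mu_b(S)-p(S)\big).$$

**Typical collections.** Call $B$ *typical* if the following hold for all $S\in\mathcal A_k$ and $f\in\mathcal F_k$.

1. *Mean:* $\ |\sum_bz_b|\le\beta m$.
2. *Tail:* $\ \sum_bv_bz_b^2\le C_0\lambda\beta m$ for every $v\in[0,1]^m$ with $\sum_bv_b\le8\beta m$.
3. *Variance:* $\ |\Psi_B(0,f)|\le\beta$.

Theorem 1 follows from one probabilistic and one deterministic statement.

**Theorem 4.** *A collection of $m$ genuine batches is typical with probability at least $1/2$.*

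**Theorem 5.** *If $B$ differs from a typical collection in at most $2\beta m$ batches, then $\|\bar p_K-p\|_{\mathcal A_k}\le\mathcal O(\Delta)$.*

*Proof of Theorem 1.* Let $h$ be the least number of batches that must be changed to make the $m$ genuine batches typical. Changing one batch changes $h$ by at most 1. By Theorem 4 and bounded differences,
$$\tfrac12\le\Pr(h=0)\le e^{-2(\mathbb Eh)^2/m},$$
so $\mathbb Eh\le\sqrt{(m/2)\ln2}$. By bounded differences again, with probability at least $1-\delta$,
$$h\le\sqrt{(m/2)\ln2}+\sqrt{(m/2)\ln(1/\delta)}\le\beta m.$$
The adversary changes at most $\beta m$ further batches, and typicality does not depend on the batches' order. Theorem 5 gives the accuracy, and Lemma 3 the running time. ∎

We prove Theorem 5 now and Theorem 4 in the next section. The idea is that pairs of unaltered batches already account for almost all the permitted variance, so the altered batches that are kept must lie close to them on average.

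*Proof of Theorem 5.* Let $B$ agree with a typical collection $B^*$ outside a set $A\subseteq[m]$ with $|A|\le2\beta m$.

*The program's value is small.* Replacing $B$ by $B^*$ moves $\bar p(f)$ by at most $4\beta$, and hence changes $\|\bar p(f)\|^2$ by at most $8\beta$. The vector $\mathbf 1_A\in\mathcal U$ gives weight zero to every pair that meets $A$. Therefore, for every test $f$,
$$\Psi_B(\mathbf 1_A,f)\le\Psi_{B^*}(0,f)+8\beta\le9\beta.$$
The vector $u$ found by the algorithm thus satisfies
$$\Psi_B(u,f)\le10\beta\le\Psi_{B^*}(0,f)+11\beta.$$

Fix $S\in\mathcal A_k$. Let $y_b$ and $z_b$ be its normalized deviations in $B$ and $B^*$, respectively, so that $y_b=z_b$ for $b\notin A$. Write $w_{ab}:=(1-u_a-u_b)_+$. Taking $f=f_S$ above, and again allowing $8\beta$ for the change in $\|\bar p(f)\|^2$, gives
$$\sum_{a,b}w_{ab}(y_a-y_b)^2\le\sum_{a,b}(z_a-z_b)^2+38\beta m^2.\tag{3}$$

*Mixed pairs contribute little.* Let $v_b=1$ for $b\in A$ and $v_b=u_b$ otherwise, so $\sum_bv_b\le4\beta m$. Since $1-v_a-v_b\le0$ for pairs that meet $A$, the left side of (3) is at least
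$$2\sum_{a\in A,\,b\notin A}w_{ab}(y_a-y_b)^2+\sum_{a,b}(1-v_a-v_b)(z_a-z_b)^2.$$
Consequently,
$$\begin{aligned}\sum_{a\in A,\,b\notin A}w_{ab}(y_a-y_b)^2&\le\sum_{a,b}v_a(z_a-z_b)^2+19\beta m^2\\&\le2m\sum_av_az_a^2+m\sum_b8\beta z_b^2+19\beta m^2=\mathcal O(\lambda\beta m^2).\end{aligned}\tag{4}$$
The last step applies the tail property to $v$ and to the constant vector $8\beta$.

*The kept batches have the right mean.* Let $G:=K\setminus A$, and write $\bar y_T$ for the average of $y_b$ over $b\in T$. At most $6\beta m$ batches have $u_b>1/3$, so $|G^c|\le8\beta m$ and $|K|\ge|G|\ge m/2$. By the mean property, Cauchy–Schwarz, and the tail property,
$$|\bar y_G|\le\frac2m\Big(\Big|\sum_bz_b\Big|+\Big|\sum_{b\notin G}z_b\Big|\Big)\le\frac2m\Big(\beta m+\sqrt{8\beta m\cdot C_0\lambda\beta m}\Big)=\mathcal O(\beta\sqrt\lambda).$$
Differences within $G$ cancel, so
$$\bar y_K-\bar y_G=\frac1{|K||G|}\sum_{a\in K\cap A,\ b\in G}(y_a-y_b).$$
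This sum has at most $2\beta m^2$ terms, each with $w_{ab}\ge1/3$. By Cauchy–Schwarz and (4),
$$|\bar y_K-\bar y_G|\le\frac4{m^2}\sqrt{2\beta m^2\cdot\mathcal O(\lambda\beta m^2)}=\mathcal O(\beta\sqrt\lambda).$$
Hence $|\bar p_K(S)-p(S)|=|\bar y_K|/(2\sqrt n)=\mathcal O(\Delta)$ for every $S\in\mathcal A_k$. ∎

## 5. Genuine batches are typical

In this section all $m$ batches are genuine. Theorem 4 follows from Lemmas 6 and 7 by a union bound.

### 5.1. The mean and tail properties

**Lemma 6.** *The mean and tail properties both hold with probability at least $0.8$.*

*Proof.* Apply the VC inequality to all $mn$ samples with $\tau=3$. Except with probability $0.05$, every $S\in\mathcal A_k$ satisfies $|\sum_bz_b|\le2C_1\sqrt{(k+3)m}\le\beta m$.

Next apply it to the samples of each nonempty $T\subseteq[m]$, with $t=|T|$ and $\tau=4t\ln(em/t)$. As $\binom mt\le(em/t)^t$, the total failure probability is at most $\sum_{t\ge1}e^{-3t}<0.06$. Outside this event, for all $T$ and $S$,
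$$\Big|\frac1t\sum_{b\in T}z_b\Big|\le\theta_t:=2C_1\sqrt{k/t+4\ln(em/t)}.$$
The $t$-th largest $z_b$ is at most the average of the $t$ largest, hence at most $\theta_t$. Likewise, the $t$-th smallest is at least $-\theta_t$.

Let $r:=\lceil8\beta m\rceil\le9\beta m$, and let $v$ be as in the tail property. Treating positive and negative $z_b$ separately, and using $r!\ge(r/e)^r$,
$$\sum_bv_bz_b^2\le2\sum_{t=1}^r\theta_t^2\le8C_1^2\Big(k\ln(em)+4r\ln\frac{e^2m}{r}\Big)\le C_0\lambda\beta m.$$
The last step uses $k\ln(em)\le\beta m$ and $e^2m/r\le1/\beta$. ∎

### 5.2. The variance property

**Lemma 7.** *The variance property holds with probability at least $0.7$.*

To prove the lemma, we represent all tests on a grid as affine functions of one feature vector. Let $L:=\lceil\log_2(5m^2n^2)\rceil$ and $D:=\{0,\dots,2^L-1\}$.

**Lemma 8.** *There is a vector-valued map $\phi$ on $D$ with $\|\phi(x)\|^2\le L$, such that for every test $f$ some matrix $W$ satisfies*
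$$f(x)=f(0)+W\phi(x)\ \text{ for all }x\in D,\qquad\|W\|_F^2\le8kL.$$

*Proof.* For nonzero $t\in D$, let $t^-$ be $t$ with its lowest binary 1 changed to 0. Let $\phi(x)\in\{0,1\}^{D\setminus\{0\}}$ indicate the nonzero terms of the sequence $x,x^-,x^{--},\dots,0$. There are at most $L$ of them.

Let column $t$ of $W$ be $f(t)-f(t^-)$. Then $W\phi(x)$ telescopes to $f(x)-f(0)$. If the lowest 1 of $t$ has value $2^j$, then $t^-$ and $t$ are consecutive multiples of $2^j$. By (2), each of the $L$ values of $j$ contributes at most $8k$ to $\|W\|_F^2$. ∎

*Proof of Lemma 7.* We first show that the property holds with probability at least $0.8$ when $p$ is uniform over $D$, and then transfer it to all distributions.

*The uniform distribution.* The vectors $Z_b:=\sqrt n\,(\bar\mu_b(\phi)-p(\phi))$ are i.i.d. with mean zero. Their covariance $\Sigma$ is the covariance of $\phi$ under $p$, so $\mathbb E\|Z_b\|^2\le L$. Let
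$$\bar Z:=\frac1m\sum_bZ_b,\qquad\hat\Sigma:=\frac1m\sum_bZ_bZ_b^\intercal.$$
For a test $f$ and its matrix $W$, we have $WZ_b=\sqrt n(\bar\mu_b(f)-p(f))$ and $\operatorname{tr}(W\Sigma W^\intercal)=1-\|p(f)\|^2$. Expanding the sum over pairs gives
$$\Psi_B(0,f)=\operatorname{tr}\big(W(\hat\Sigma-\Sigma)W^\intercal\big)-\|W\bar Z\|^2+\big(\|\bar p(f)\|^2-\|p(f)\|^2\big).$$
The last term has magnitude at most $2\|\bar p(f)-p(f)\|\le2\|W\bar Z\|$. For the first term, define
$$H:=\Sigma+\frac{I}{kL},\qquad\eta:=\big\|H^{-1/2}(\hat\Sigma-\Sigma)H^{-1/2}\big\|.$$
Then $-\eta H\preceq\hat\Sigma-\Sigma\preceq\eta H$, and Lemma 8 gives $\operatorname{tr}(WHW^\intercal)\le1+8$. Hence, simultaneously for all tests,
$$|\Psi_B(0,f)|\le9\eta+8kL\|\bar Z\|^2+2\sqrt{8kL}\,\|\bar Z\|.\tag{5}$$

It remains to bound $\eta$ and $\|\bar Z\|$, neither of which depends on $f$. Changing one sample changes $\|Z_b\|$ by at most $2\sqrt{L/n}$. Bounded differences gives $\Pr\big(\|Z_b\|\ge(1+t)\sqrt L\big)\le e^{-t^2/2}$, so a union bound and integration yield $\mathbb E\max_b\|Z_b\|^2=\mathcal O(L\ln m)$.

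The vectors $Y_b:=H^{-1/2}Z_b$ satisfy $\mathbb EY_bY_b^\intercal\preceq I$ and $\|Y_b\|^2\le kL\|Z_b\|^2$. Therefore, by (1),
$$\rho:=\frac{\ln m}m\,\mathbb E\max_b\|Y_b\|^2=\mathcal O\Big(\frac{kL^4}m\Big)=\mathcal O\Big(\frac{\beta^2}C\Big).$$
Symmetrization, Rudelson's inequality, and Cauchy–Schwarz, together with $\|\sum_bY_bY_b^\intercal\|\le m(1+\eta)$, give
$$\mathbb E\eta\le\frac2m\,\mathbb E\Big\|\sum_b\varepsilon_bY_bY_b^\intercal\Big\|\le\mathcal O\Big(\sqrt{\rho\,(1+\mathbb E\eta)}\Big).$$
Since $\eta$ is bounded and $\rho\le1$, it follows that $\mathbb E\eta=\mathcal O(\sqrt\rho)$. Also, $\mathbb E\|\bar Z\|^2\le L/m$.

By Markov's inequality, with probability at least $0.8$ both $\eta\le10\,\mathbb E\eta$ and $\|\bar Z\|^2\le10L/m$. The right side of (5) is then $\mathcal O(\beta/\sqrt C)$, which is at most $\beta$ for large $C$.

*Arbitrary distributions.* Generate the $mn$ samples as $X_i=Q(\xi_i)$, where $Q$ is the nondecreasing quantile function of $p$ and the $\xi_i$ are independent and uniform over $(0,1)$. The integers $J_i:=\lfloor2^L\xi_i\rfloor$ form a collection $B'$ of genuine batches from the uniform distribution over $D$.

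The $J_i$ are distinct except with probability $\binom{mn}2 2^{-L}\le0.1$. When they are distinct, the map $J_i\mapsto X_i$ is well defined and nondecreasing, so it extends to a nondecreasing $\pi:\mathbb R\to\mathbb R$. For every test $f$, the composition $f\circ\pi$ is also a test, and
$$\Psi_B(0,f)=\Psi_{B'}(0,f\circ\pi).$$
The variance property of $B'$ covers all tests at once, including those that depend on the data. Hence $B$ has the property with probability at least $0.8-0.1$. ∎
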